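# On the time consistency of optimal portfolios up to leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor is consistent up to leverage if, in every market and however information arrives, she has an optimal plan that her later selves would only rescale. We classify such investors on a finite space with at least four states. Preferences are concave and increasing, ignore no state, and satisfy mild conditions on recession directions and satiation. We assume no reference probability, expected utility form or smoothness. Consistency holds if and only if optimal portfolios can be obtained by rescaling those of a monotone HARA investor, or of one of two piecewise linear limiting types. The subjective probability and the HARA parameter are unique. The theorem fails with three states. As consequences we characterize power divergence preferences, the consistent monotone mean–deviation criteria and, under the same conditions, the consistent law-invariant convex risk measures.

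*Keywords:* Optimal portfolio; Time consistency; Monotone mean–variance preferences; Divergence preferences; HARA utility; Fund separation

## 1. Introduction

Černý et al. (2012) found that power divergence preferences and monotone HARA expected utility select the same mix of risky assets, at different leverage. This link makes the dynamic version of the monotone mean–variance problem of Maccheroni et al. (2009) tractable; see Černý (2020) and Černý et al. (2026a). The criterion is time inconsistent, but the inconsistency affects only the size of the position. We ask which other criteria behave in this way.

The quadratic case shows what is at stake. In a complete market with probabilities $p_i$ and state prices $q_i$, the optimal monotone mean–variance gain is $Y_i=\text{const}-q_i/p_i$. Suppose the investor learns that the event $A$ has occurred. Her original plan then reads

$$Y_i=\text{const}-\frac{q(A)}{p(A)}\,\frac{q(i|A)}{p(i|A)},\qquad i\in A. \tag{1.1}$$

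If she optimized afresh, she would choose the same position without the factor $q(A)/p(A)$. So one fund, computed from the opportunities that lie ahead, serves her at $A$ whatever has happened before. We call this *consistency up to leverage*. The notion is modelled on the time consistency in efficiency that Cui et al. (2012) introduced for mean–variance analysis.

Two parts of the picture are known. Within expected utility, independence of the asset mix from wealth leads to the HARA class (Cass and Stiglitz, 1970; see also Mossin, 1968). Within the variational preferences of Maccheroni et al. (2006), exact consistency leads to relative entropy. Kupper and Schachermayer (2009) prove this for law-invariant risk measures. Strzalecki (2011) derives both the entropy and the reference probability from the sure-thing principle. These classifications exclude monotone mean–variance preferences, which are neither expected utility nor exactly consistent. Kováčová and Rudloff (2021) show that weak efficiency persists over time in mean–risk problems, but they fix the filtration and take a risk measure that is already recursive along it.

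Theorem 1 gives a classification for general concave preferences on a finite space with at least four states, subject to Assumption 1 below. The later selves may have any preferences of this kind. We show that consistency up to leverage holds precisely when the link to HARA utility holds. Thus the link found by Černý et al. (2012) is the only way in which such consistency can arise. Both the probability and the utility function are derived from portfolio choice.

On the dual side the theorem characterizes the Rényi divergences, and here it has relatives outside finance. Shorrocks (1984) obtains the generalized entropies from symmetric, scale-invariant inequality indices that aggregate strictly monotonically over subgroups. Shore and Johnson (1980), Csiszár (1991) and Uffink (1995) study related independence axioms for inference. The first step of our proof, which separates variables and then solves a translation equation, follows this tradition. The remaining difficulty is that we have neither symmetry nor strictness. Leverage may vanish, the investor may stay in cash on a whole region of prices, and her demand may jump. These possibilities produce additional solutions, and most of the proof goes into showing that we have found them all.

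## 2. Main result

Let $\Omega=\{1,\dots,n\}$. Write $\Delta$ for the probability vectors on $\Omega$ and $\Delta^\circ$ for the strictly positive ones. The interest rate is zero. A preference functional $U$ ranks the gains $Y\in\mathbb R^\Omega$ from investments that cost nothing.

**Assumption 1.** The function $U:\mathbb R^\Omega\to[-\infty,\infty)$ is concave, nondecreasing, upper semicontinuous and finite near $0$, with $U(0)=0$. Moreover:

(a) $U(1_{\{i\}})>0$ for every state $i$;

(b) $\lim_{\lambda\to\infty}U(\lambda Y)=-\infty$ whenever $Y$ has a negative coordinate;

(c) $U(Y)<\sup U$ whenever $Y$ has a negative coordinate.

Condition (a) says that no state is ignored. Condition (b) is the recession condition of Černý et al. (2012, Corollaries 9 and 11), which gives existence of optimal portfolios. Condition (c) says that a position which can lose money does not satiate the investor.

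A *market* consists of successively finer partitions $\{\Omega\}=\mathcal P_0,\dots,\mathcal P_T$ and a linear space of one-period excess returns at each *node* $A\in\mathcal P_t$, $t<T$. These returns vanish outside $A$ and are constant on the cells of $\mathcal P_{t+1}$. A *plan* picks one return at each node, and its *gain* is their sum. We always require the space $G$ of gains to be arbitrage free: $G\cap\mathbb R^\Omega_+=\{0\}$. Markets may be incomplete.

The *continuation gain* of a plan at $A\in\mathcal P_t$ is the sum of its returns from date $t$ onwards, restricted to $A$. These gains form the *continuation market* at that node.

**Definition.** $U$ is *consistent up to leverage* if there are functionals $U_A$ on $\mathbb R^A$, $\emptyset\ne A\subseteq\Omega$, each satisfying Assumption 1, with the following property. Every market has a $U$-optimal plan whose continuation gain at each node $A$ is a nonnegative multiple of a maximizer of $U_A$ on the continuation market.

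We next recall the monotone HARA utilities. For $\gamma\in\mathbb R\setminus\{0\}$ and $1+x/\gamma>0$, let

$$f_\gamma(x)=\frac{(1+x/\gamma)^{1-\gamma}-1}{1/\gamma-1}\quad(\gamma\neq1),\qquad f_1(x)=\ln(1+x).$$

Extend $f_\gamma$ to an upper semicontinuous concave function that is constant to the right of $-\gamma$ if $\gamma<0$, and equals $-\infty$ to the left of $-\gamma$ if $\gamma>0$. Put $f_\infty(x)=1-e^{-x}$. We also need the rescaled limits at $\gamma=0$:

$$f_{0^-}(x)=\min\{x,1\},\qquad f_{0^+}(x)=\begin{cases}x&\text{for }x\ge-1,\\-\infty&\text{for }x<-1.\end{cases}$$

Let $\Gamma=(\mathbb R\setminus\{0\})\cup\{\infty,0^-,0^+\}$. For $\gamma\in\Gamma$ and $p\in\Delta^\circ$, the expected utility $F_{\gamma,p}(Y)=\sum_ip_if_\gamma(Y_i)$ satisfies Assumption 1.

For $\gamma\ne0^\pm$ the associated power divergence is

$$D_\gamma(q|p)=\sum_ip_i\,d_\gamma(q_i/p_i),\qquad d_\gamma(1)=0,\quad d'_\gamma(z)=\gamma(1-z^{-1/\gamma}),\quad d'_\infty(z)=\ln z.$$

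For the two limiting types we set

$$D_{0^-}(q|p)=\max_i q_i/p_i-1,\qquad D_{0^+}(q|p)=1-\min_i q_i/p_i.$$

Finally, the *indirect utility* of $U$ is

$$v(q)=\sup\{U(Y):q\cdot Y\le0\},\qquad q\in\Delta.$$

A maximizer is called *optimal at $q$*.

**Theorem 1.** *Let $n\ge4$ and let $U$ satisfy Assumption 1. The following are equivalent.*

(i) *$U$ is consistent up to leverage.*

(ii) *For each state $l$ there is a map $X_l$, from probability vectors on $A=\Omega\setminus\{l\}$ to $\mathbb R^A$, with the following property. For almost every $q\in\Delta^\circ$, some gain optimal at $q$ equals $a+bX_l(q(\cdot|A))$ on $A$, where $a,b\in\mathbb R$ may depend on $q$ and $l$.*

(iii) *There are $\gamma\in\Gamma$ and $p\in\Delta^\circ$ such that, near each point of $\Delta^\circ$, $v$ is a nondecreasing function of $D_\gamma(\cdot|p)$.*

(iv) *There are $\gamma\in\Gamma$ and $p\in\Delta^\circ$ such that, in every market, every $F_{\gamma,p}$-optimal gain has a nonnegative multiple that is $U$-optimal.*

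*The pair $(\gamma,p)$ is unique, and it is the same in (iii) and (iv).*

Condition (ii) asks very little. It concerns only complete two-period markets in which the first signal confirms or excludes one state. It lets the investor short the fund, and the fund need not come from any preference.

Condition (iv) covers all horizons and incomplete markets. It reduces the computation to one HARA problem followed by a concave maximization over a single number.

## 3. Numerical example

Take four equally likely states. At date 1 the investor learns whether $A=\{1,2,3\}$ has occurred, and at date 2 she learns the state. The market is complete, with

$$q=(m/7,\;2m/7,\;4m/7,\;1-m).$$

The continuation market at $A$ is therefore the same for all $m$.

For the variational preference $U(Y)=\inf_r\{r\cdot Y+v(r)\}$ with a smooth convex penalty $v$, the optimal gain is $Y_i=\text{const}-\partial v/\partial q_i$. We measure the asset mix at $A$ by $(Y_2-Y_3)/(Y_1-Y_2)$ and the leverage by $Y_1-Y_2$.

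**Table 1.** Asset mix at $A$, with leverage in parentheses.

| Penalty | $m=0.175$ | $m=0.525$ | $m=0.875$ |
|---|---|---|---|
| $D_\infty$ | 1 (0.693) | 1 (0.693) | 1 (0.693) |
| $D_{-1}$ | 2 (0.100) | 2 (0.300) | 2 (0.500) |
| $D_1$ | 0.5 (5.000) | 0.5 (1.667) | 0.5 (1.000) |
| $D_{-1}^2/2$ | 2 (0.089) | 2 (0.056) | 2 (0.094) |
| $D_{-1}+D_\infty$ | 1.126 (0.793) | 1.302 (0.993) | 1.419 (1.193) |

The entropic investor in the first row keeps both mix and leverage. The next three keep only the mix. They include the monotone mean–variance investor, whose penalty is $D_{-1}$. The last investor plans different funds for the same continuation market, although each part of her penalty is consistent on its own.

## 4. Consistency of variational preferences

### 4.1. Results from convex analysis

The following lemma holds for any $n\ge2$. We extend $v$ to the positive orthant by homogeneity of degree zero.

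**Lemma 2.** *Let $U$ satisfy Assumption 1.*

(i) *The function $v$ is locally Lipschitz on $\Delta^\circ$. At every $q\in\Delta^\circ$, optimal gains exist and satisfy $q\cdot Y=0$. If $q^k\to q\in\Delta^\circ$ and $Y^k$ is optimal at $q^k$, then a subsequence of $(Y^k)$ converges to a gain optimal at $q$.*

(ii) *The no-trade set $K=\{q\in\Delta^\circ:v(q)=0\}$ is nonempty, compact and convex. If $\kappa\in K$ and $Y$ is optimal at $q\in\Delta^\circ\setminus K$, then $\kappa\cdot Y>0$.*

(iii) *If $v$ is differentiable at $q\in\Delta^\circ$ and $Y$ is optimal at $q$, then $\nabla v(q)=-cY$ for some $c>0$.*

We call $U$ *variational* if it is also translation invariant, that is, $U(Y+c)=U(Y)+c$ for constants $c$. Then $v$ is its minimal penalty, and

$$U(Y)=\inf_{q\in\Delta^\circ}\{q\cdot Y+v(q)\}. \tag{4.1}$$

### 4.2. Power divergence preferences

These are the variational preferences with $v=\theta D_\gamma(\cdot|p)$, where $\theta>0$ and $\gamma\ne0^\pm$. For $\theta=1$ they are the preferences in Theorem 1 of Černý et al. (2012). Černý et al. (2026b) develop their representation as translation-invariant hulls further.

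One more property of portfolio choice identifies them. Say that $U$ *ignores unreached branches* if, for each pair $i\ne j$, there is a function $\xi_{ij}$ such that at every $q\in\Delta^\circ$ some optimal gain satisfies $Y_i-Y_j=\xi_{ij}(q_i,q_j)$. Thus the position at the node $\{i,j\}$ may depend on the price of reaching it, but not on relative prices among the other states.

**Corollary 3.** *Let $n\ge4$ and let $U$ be variational and satisfy Assumption 1. Then $U$ is a power divergence preference if and only if it is consistent up to leverage and ignores unreached branches. In that case, $\gamma=\infty$ if and only if each $\xi_{ij}$ depends only on $q_i/q_j$.*

The last case gives the multiplier preferences axiomatized by Strzalecki (2011).

### 4.3. Mean–deviation preferences

A *deviation measure* is here a sublinear function $\sigma:\mathbb R^\Omega\to[0,\infty)$ that vanishes exactly on the constants; compare Rockafellar et al. (2006). Given $p\in\Delta^\circ$, define the monotone mean–deviation preference

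$$U_\sigma(Y)=\sup_{Z\le Y}\{p\cdot Z-\sigma(Z)^2/2\}.$$

The standard deviation yields monotone mean–variance preferences.

**Corollary 4.** *Let $n\ge4$. Then $U_\sigma$ is consistent up to leverage if and only if $\sigma$ is a positive multiple of one of*

$$\sqrt{\operatorname{Var}_p(Y)},\qquad \max_iY_i-p\cdot Y,\qquad p\cdot Y-\min_iY_i.$$

In particular, among deviation measures with $\sigma(-Y)=\sigma(Y)$, only multiples of the standard deviation qualify. Stadje (2018) characterizes the variance by law invariance and an additive recursion. Corollary 4 assumes neither.

### 4.4. Law-invariant preferences

Let $P$ be a probability on an atomless standard space. Let $\Phi:L^\infty(P)\to\mathbb R$ be concave, nondecreasing, translation invariant and law invariant, with $\Phi(0)=0$. Its minimal penalty is $c(Z)=\sup_Y\{\Phi(Y)-E(ZY)\}$. Let $\mathcal Z$ be the set of strictly positive densities with finitely many values. For $Z\in\mathcal Z$, write $D_\gamma(Z)$ for the divergence of $Z\,dP$ from $P$.

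**Corollary 5.** *Suppose the restriction of $\Phi$ to every finite partition into nonnull events satisfies Assumption 1. The restrictions to partitions with at least four cells are all consistent up to leverage if and only if $c=g\circ D_\gamma$ on $\mathcal Z$ for some $\gamma\in\Gamma$ and some nondecreasing $g$. In that case*

$$\Phi(Y)=\inf_{Z\in\mathcal Z}\{E(ZY)+g(D_\gamma(Z))\},\qquad Y\in L^\infty(P).$$

This is the counterpart of the Kupper–Schachermayer theorem for consistency up to leverage.

## 5. Final remarks

We have shown that, under Assumption 1 and with at least four states, consistency up to leverage determines the asset mix from a probability and one parameter. Leverage remains largely free. For instance, the penalty $(D_\gamma-\delta)^+$ with small $\delta>0$ describes a consistent investor who stays in cash on an open set of prices.

The statement has three limits.

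- Four states are needed (Example 7).
- The function in Theorem 1(iii) need not be global, because high level sets of $D_\gamma$ can be disconnected (Example 8). Corollary 5 shows that this does not happen for law-invariant preferences on an atomless space.
- Consistency is required for several ways of revealing information, namely the $n$ signals in Theorem 1(ii). We make no claim about a single fixed filtration, along which many recursive preferences are exactly consistent.

## Appendix A. A propagation lemma

Let $n\ge4$, let $K\subset\Delta^\circ$ be compact and convex, and put $W=\Delta^\circ\setminus K$. We use log prices: $s\in\mathbb R^n$ stands for the vector $q\propto(e^{s_1},\dots,e^{s_n})$. Sets and functions on $\Delta^\circ$ are identified with their pullbacks to $\mathbb R^n$. An *$l$-line* is a line along which only $s_l$ varies.

Write $Y\approx Z$ if $Y=a+bZ$ for scalars $a$ and $b\ne0$. Two vectors are *aligned* if $Y\approx Z$ or one of them is constant. The subscript $-l$ deletes coordinate $l$. We use two elementary facts.

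*Gluing.* Suppose $Y_{-l}=a+bZ_{-l}$ and $Y_{-m}=a'+b'Z_{-m}$, with $l\ne m$, and $Z$ is nonconstant on $\Omega\setminus\{l,m\}$. Then $(a,b)=(a',b')$, so $Y=a+bZ$.

*Connectedness.* A relatively open convex set of dimension at least two stays path connected after a compact convex subset is removed.

Let $y$ be a measurable map, defined on a full-measure set of *regular* points of $W$, whose values are nonconstant vectors. Assume that

$$y_{-l}(s)\text{ and }y_{-l}(s')\text{ are aligned whenever }s,s'\text{ are regular points of one }l\text{-line}. \tag{A.1}$$

Let $H:\mathbb R^n\to\mathbb R^n$ be measurable, with $H_{-l}(s)\approx H_{-l}(s')$ whenever $s,s'$ lie on one $l$-line. Call an open subset of $W$ *good* if $y\approx H$ almost everywhere on it. Put

$$B(c,\delta)=\{s:|(s_i-c_i)-(s_j-c_j)|<\delta\text{ for all }i,j\}.$$

**Lemma 6.** *Let $E$ be empty or consist of the single pair $\{1,2\}$. Suppose that for every pair $\{l,m\}\notin E$, the vector $H(s)$ is nonconstant on $\Omega\setminus\{l,m\}$ for almost every $s$. Suppose also that some $B(s^0,\delta)$ is good. Then every point of $\Pi\cap W$ has a good neighbourhood, where*

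$$\Pi=\{s:s_i-s_j=s^0_i-s^0_j\text{ for }\{i,j\}\in E\}.$$

**Proof.** Suppose $c\in\Pi$, $B(c,\delta)$ is good and $B(c,2\delta)\subset W$. For symmetric bounds $d_{ij}\in\{\delta,2\delta\}$, let

$$B_d=\{c+u:|u_i-u_j|<d_{ij}\text{ for all }i\ne j\}.$$

Assume $B_d$ is good, and obtain $d'$ by raising one bound $d_{lm}$, $\{l,m\}\notin E$, to $2\delta$. We claim that $B_{d'}$ is good.

Let $s=c+u\in B_{d'}$. The intervals $(u_i-d_{il},u_i+d_{il})$, $i\ne l$, meet pairwise because $|u_i-u_j|<2\delta$. So they have a common point, and the $l$-line through $s$ meets $B_d$ in a nonempty open interval. The same holds for the $m$-line.

By Fubini's theorem, almost every $s\in B_{d'}$ is regular and has, on each of these two lines, a regular point where $y\approx H$. By (A.1), $y_{-l}(s)$ and $y_{-m}(s)$ are affine functions of $H_{-l}(s)$ and $H_{-m}(s)$. Gluing gives $y(s)=a+bH(s)$, and $b\neq0$ since $y(s)$ is nonconstant. This proves the claim.

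Raising all bounds outside $E$ in turn shows that $B(c',\delta)$ is good for every $c'\in\Pi\cap B(c,\delta)$. Now join $s^0$ to a given point by a path in $\Pi\cap W$, using connectedness. Take $\delta$ so small that $B(c,2\delta)\subset W$ along the path. Finitely many such steps reach the endpoint. □

## Appendix B. Proofs and related analysis

**Proof of Lemma 2.** Let $C\subset\Delta^\circ$ be compact. The set

$$M=\{Y:U(Y)\ge0,\ q\cdot Y\le0\text{ for some }q\in C\}$$

is closed. If it were unbounded, $\{U\ge0\}$ would have a recession direction $Z\ne0$ with $q\cdot Z\le0$ for some $q\in C$, contrary to (b). So $M$ is compact and optimal gains exist. By (a) and (c), $\sup_Cv=\max_MU<\sup U$.

For $q\in C$, the Kuhn–Tucker theorem gives $\mu(q)\ge0$ with

$$U(Z)\le v(q)+\mu(q)\,q\cdot Z\qquad\text{for all }Z. \tag{B.1}$$

A small negative constant $Z$ bounds $\mu$ from above on $C$. A vector $Z$ with $U(Z)>\sup_Cv$ bounds it away from zero. Hence $q\cdot Y=0$ for $Y$ optimal at $q$, and

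$$v(q)\le v(q')+\mu(q')(q'-q)\cdot Y,\qquad q'\in C. \tag{B.2}$$

This gives the Lipschitz property. Compactness of $M$ and upper semicontinuity give the rest of (i).

By (B.1), $K$ consists of the normalizations of the supergradients of $U$ at $0$. These form a nonempty compact convex set and are strictly positive by (a). If $\kappa\cdot Y\le0$, then $U(Y)\le v(\kappa)=0$. This proves (ii).

For (iii), if $h\cdot Y\le0$, then $Y$ is affordable at $q+th$ for small $t>0$, so $\nabla v(q)\cdot h\ge0$. Thus $\nabla v(q)=-cY$ with $c\ge0$. If $Y\ne0$, then (B.2) with $q'\propto q-tY$ shows that $c>0$. If $Y=0$, any $c$ will do. □

### Proof of Theorem 1

**(i) ⇒ (ii).** Fix $l$ and $q\in\Delta^\circ$, and put $A=\Omega\setminus\{l\}$. Reveal at date 1 whether $A$ has occurred, and reveal the state at date 2. At each node allow all returns with zero $q$-expectation. Then $G=q^\perp$, and the continuation market at $A$ is $r^\perp$, where $r=q(\cdot|A)$.

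Let $X_l(r)$ maximize $U_A$ on $r^\perp$. By Lemma 2 applied to $U_A$ and Rademacher's theorem, for almost every $r$ all maximizers are multiples of $X_l(r)$. This gives (ii).

**(ii) ⇒ (iii).** Let $K$ be the no-trade set, let $W=\Delta^\circ\setminus K$, and fix $\kappa\in K$. Call $q\in W$ regular if $v$ is differentiable at $q$ and the property in (ii) holds at $q$ for all $l$. At regular points put

$$y(q)=-\nabla v(q)/|\nabla v(q)|.$$

By Lemma 2, every gain optimal at $q$ is a positive multiple of $y(q)$. So $y(q)$ is nonconstant. Moving along an $l$-line leaves $q(\cdot|\Omega\setminus\{l\})$ unchanged, so (A.1) holds.

Lemma 2 also gives the following. If regular points $q^k$ tend to $q\in W$ and $y(q^k)\to\bar y$, then

$$\text{a positive multiple of }\bar y\text{ is optimal at }q,\quad\text{and}\quad\kappa\cdot\bar y>0. \tag{B.3}$$

In particular, $y$ is continuous on the regular set.

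Call a vector *rich* if it is nonconstant on every set of $n-2$ states. We distinguish three cases.

***Case 1: $y(s^0)$ is rich at some regular point $s^0$.***

*Separation of variables.* Take a small open cube $Q\subset W$ centred at $s^0$, on which $y$ is rich and close to $y(s^0)$. For $a,s\in Q$ and $S\subseteq\Omega$, let $s^S$ agree with $s$ on $S$ and with $a$ elsewhere. By Fubini's theorem we can fix $a$ so that, for almost every $s\in Q$, all the points $s^S$ are regular.

By (A.1), a unique invertible affine map of $\mathbb R$ carries $y_{-i}(s^{\{i\}})$ to $y_{-i}(a)$. Let $\psi_i(s_i)$ be the image of $y_i(s^{\{i\}})$ under this map. The function $\psi_i$ is measurable, and it is uniformly close to $y_i(s^0)$ when $Q$ is small.

Let $\Psi^S$ have coordinates $\psi_i(s_i)$ on $S$ and $y_i(a)$ elsewhere. Then $y(s^S)\approx\Psi^S$, by induction on $|S|$. For $|S|\le1$ this is the definition. For $|S|\ge2$ and each $l\in S$,

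$$y_{-l}(s^S)\approx y_{-l}(s^{S\setminus\{l\}})\approx\Psi^S_{-l},$$

and we glue two of these relations. Thus, almost everywhere on $Q$,

$$y(s)\approx\Psi(s):=(\psi_1(s_1),\dots,\psi_n(s_n)).$$

*The translation equation.* Adding a constant $t$ to all log prices leaves $y$ unchanged. So for every small $t$ and almost every $s$ in a smaller cube,

$$\Psi(s+t\mathbf 1)=\alpha(s,t)+\rho(s,t)\Psi(s).$$

For each $l$, the nonconstant vectors $\Psi_{-l}$ determine $\alpha$ and $\rho$ without reference to $s_l$. Hence these coefficients are almost everywhere independent of $s$, and

$$\psi_i(u+t)=\alpha(t)+\rho(t)\psi_i(u)\quad\text{for almost every }u\text{ near }s_i^0. \tag{B.4}$$

Choose $i,j$ with $y_i(s^0)\ne y_j(s^0)$, and integrate their equations (B.4) against nonnegative test functions of mass one. This gives an invertible linear system for $(\alpha(t),\rho(t))$ with a smooth right-hand side. So $\alpha$ and $\rho$ are smooth.

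Differentiating (B.4) at $t=0$ in the sense of distributions gives $\psi_i'=b+\beta\psi_i$, with constants $b,\beta$ common to all $i$. Therefore $y\approx H$ almost everywhere near $s^0$, where

$$H_i(s)=c_ie^{\beta s_i}\quad(\beta\ne0)\qquad\text{or}\qquad H_i(s)=bs_i+c_i. \tag{B.5}$$

The map $H$ is analytic and rich somewhere, hence rich almost everywhere. Also $H(s+t\mathbf 1)\approx H(s)$, so some $B(s^0,\delta)$ is good. Lemma 6 with $E=\emptyset$ gives $y\approx H$ almost everywhere on $W$.

*The probability.* Regard $H$ as a function of $q$ through $s_i=\ln q_i$. By (B.5) and richness, $H(q)$ is a constant vector for at most one $q\in\Delta^\circ$.

At any other $q\in W$, (B.3) applies with $\bar y$ proportional to $H(q)-q\cdot H(q)$. It gives $H(q)\cdot(\kappa-q)\ne0$. These points form a connected set. After replacing $H$ by $-H$ if necessary, we may therefore assume that on this set

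$$H(q)\cdot(\kappa-q)>0. \tag{B.6}$$

Then $y$ is almost everywhere a positive multiple of $H-q\cdot H$.

Let $h$ be a function on the positive orthant with gradient $H$. Let $p$ maximize $h$ on a compact convex neighbourhood of $K$ in $\Delta^\circ$. If $p\in K$, the maximum is interior, so $H(p)$ is constant. If $p\notin K$, then $H(p)\cdot(\kappa-p)\le0$, so $H(p)$ is constant by (B.6).

It now follows from (B.5) that $h=c\,D_\gamma(\cdot|p)+\text{const}$ on $\Delta^\circ$. Here $c\ne0$, and $\gamma=-1/\beta$ or $\gamma=\infty$, respectively. Maximality of $p$ forces $c<0$. Writing $D=D_\gamma(\cdot|p)$, we obtain

$$dv=\lambda\,dD,\qquad\lambda\ge0,$$

almost everywhere on $\Delta^\circ$, with $\lambda=0$ on $K$.

Near any point other than $p$, use $D$ as one of the local coordinates. Since $v$ is locally Lipschitz, it is there a nondecreasing function of $D$. The small level sets of $D$ around $p$ are connected, so $v$ is constant on each of them. It is also nondecreasing along rays from $p$. Thus (iii) holds.

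***Case 2: $y$ is nowhere rich, but after relabelling $y(s^0)\approx(h_0,1,0,\dots,0)$ at some regular $s^0$, where $h_0\ne0$, and $h_0\ne1$ if $n=4$.***

We show that this case is impossible. At a nearby regular point, $y$ is constant on some $n-2$ states, and by continuity these can only be $3,\dots,n$. So on a small set $B(s^0,\delta)$ we have $y(s)\approx(h(s),1,0,\dots,0)$, with $h$ close to $h_0$.

By (A.1), $h$ is unchanged along $l$-lines for $l\ge3$. It is also unchanged when a constant is added to $s$. Hence it is almost everywhere a function of $s_1-s_2$. Extend this function to $\mathbb R$ by the value $h_0$, and put

$$H(s)=(h(s_1-s_2),1,0,\dots,0).$$

Lemma 6 applies with $E$ consisting of $\{1,2\}$. So $y_3=y_4$ almost everywhere near $\Pi\cap W$. There, $v$ is locally constant in the direction $e_3-e_4$ of the simplex.

Suppose $\Pi$ contains a point of $K$. The chord of $\Delta^\circ$ through this point in the direction $e_3-e_4$ lies in $\Pi$. On this chord $v$ is continuous, vanishes somewhere, and is locally constant wherever it is positive. So the whole chord lies in $K$, contradicting compactness.

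Suppose instead that $\Pi\subset W$. Every $1$-line meets $\Pi$ and hence a good open set. By (A.1) and Fubini's theorem, $y_3=y_4$ almost everywhere on $W$. The chord through $\kappa$ now gives the same contradiction.

***Case 3: neither of the above.***

Each $y(q)$ is now a positive multiple of $q(S)-1_S$ for a nonempty proper subset $S$, which we call the *type* of $q$. Either $|S|\in\{1,n-1\}$, or $n=4$ and $|S|=2$.

Say that $S$ is *present* at $q\in W$ if $q$ is a limit of regular points of type $S$. Some type is present at each $q\in W$. The types present near $q$ are among those present at $q$. So the set $O_S$, on which $S$ is the only type present, is open. It contains the regular points of type $S$, by continuity of $y$. We say that $S$ *occurs* if $O_S\ne\emptyset$.

Approximating by pairs of regular points in (A.1) gives

$$q\in O_S,\ T\text{ present on the }l\text{-line through }q\ \Longrightarrow\ (1_S)_{-l}\text{ and }(1_T)_{-l}\text{ are aligned}. \tag{B.7}$$

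For $0<z<1$ put

$$\varphi_S(z)=\max_{\lambda\ge0}U(\lambda(z-1_S)).$$

This function is nondecreasing, and it is strictly increasing where positive. Indeed, if $Y$ has a negative coordinate and $U(Y)$ is finite, then $U(Y+t)>U(Y)$ for $t>0$, by concavity and (c). Clearly $v(q)\ge\varphi_S(q(S))\ge0$. By (B.3),

$$S\text{ present at }q\ \Longrightarrow\ v(q)=\varphi_S(q(S))\ \text{ and }\ q(S)>\kappa(S). \tag{B.8}$$

*Step 1. Suppose $S$ is present at $q$. Suppose there is a state $m$ such that, for every other type $T$ present at $q$, we have $m\in S\triangle T$ and the vectors $(1_S)_{-m}$, $(1_T)_{-m}$ are not aligned. Then $q\in O_S$.*

Assume that some other type is present. A change in $s_m$ moves $q(S)$ and each such $q(T)$ in opposite directions. After a small move that raises $q(S)$, the value $\varphi_S$ exceeds every such $\varphi_T$. By (B.8), the new point lies in $O_S$. After a small move the other way, $S$ is not present, so one of the types $T$ is. This contradicts (B.7).

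*Step 2. Let $S$ be $\{i\}$ or $\Omega\setminus\{i\}$, and let $l\ne i$. Starting in $O_S$ and moving $s_l$ in the direction that raises $q(S)$, one never leaves $O_S$.*

The path stays in $W$ because $\varphi_S$ increases along it. Let $q$ be the starting point, and suppose $q^*$ is the first point outside $O_S$. Then $S$ is present at $q^*$. Let $T$ be any other type present there.

By (B.7), $1_T$ is constant on $R=\Omega\setminus\{i,l\}$. Moreover,

$$\varphi_T(q^*(T))=v(q^*)>v(q)\ge\varphi_T(q(T)).$$

So the move raises the price of $T$ too, which means that $l\notin S\triangle T$. If $1_T$ also agreed with $1_S$ on $R$, then $T$ would equal $S$, because $T$ is nonempty and proper. Hence $R\subseteq S\triangle T$.

Take $m\in R$. The set $R\setminus\{m\}$ is nonempty because $n\ge4$. The vector $(1_S)_{-m}$ is nonconstant and has the same value at $l$ as on $R\setminus\{m\}$, whereas $1_T$ has different values there. The two are not aligned. Step 1 gives $q^*\in O_S$, a contradiction.

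It follows that

$$\{i\}\text{ and }\Omega\setminus\{j\}\text{ cannot both occur when }i\ne j. \tag{B.9}$$

Otherwise a point with $s_i$ very large, $s_j$ very negative and all other coordinates zero would belong to both $O_{\{i\}}$ and $O_{\Omega\setminus\{j\}}$.

*Step 3. If $n=4$, no type with two elements occurs.*

Suppose $S=\{1,2\}$ occurs. By (B.9), either neither $\{1\}$ nor $\{2\}$ occurs, or neither $\{1,2,3\}$ nor $\{1,2,4\}$ occurs. Put $L=\{1,2\}$ in the first case and $L=\{3,4\}$ otherwise. Let $R=\Omega\setminus L$.

Start in $O_S$ and move within $W$ along an $l$-line, $l\in L$. Suppose $q^*$ is the first point outside $O_S$, and let $T\ne S$ be any type present there. By (B.7), $1_T$ is constant on $R$. By (B.8), $T\ne\Omega\setminus S$. Thus $1_T$ is nonconstant on $L$.

By the choice of $L$, the vector $1_T$ cannot agree with $1_S$ on $R$. So $R\subseteq S\triangle T$. For $m\in R$, the vector $(1_S)_{-m}$ is nonconstant but constant on $L$, so it is not aligned with $(1_T)_{-m}$. Step 1 again gives a contradiction.

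Now consider the plane obtained by varying both coordinates in $L$. Its intersection with $W$ is relatively open and connected, hence connected by finitely many such moves. So this intersection lies in $O_S$. But it contains points with arbitrarily small $q(S)$, contrary to (B.8).

*Step 4. The types that occur are exactly the $n$ singletons, or exactly their $n$ complements.*

If both kinds occurred, then by (B.9) the only types would be $\{i\}$ and $\Omega\setminus\{i\}$ for one $i$. By (B.8), every $q\in\Delta^\circ$ with $q_i=\kappa_i$ would lie in $K$. This contradicts compactness.

Suppose only singletons occur and $\{j\}$ is missing. Start at $\kappa$ and let $s_j\to\infty$. By (B.8), no type is present along the way, so the path lies in $K$. This again contradicts compactness. For complements, let $s_j\to-\infty$.

*Step 5. Conclusion.*

Put $S_i=\{i\}$ and $\epsilon=1$ in the first alternative of Step 4. Put $S_i=\Omega\setminus\{i\}$ and $\epsilon=-1$ in the second. Let $u=\epsilon s$ and

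$$a_{ij}=\inf\{u_i-u_j:s\in O_{S_i}\}.$$

By Step 2, $O_{S_i}$ is stable under lowering any $u_l$ with $l\ne i$. Since $O_{S_i}$ and $O_{S_j}$ are disjoint and nonempty, the numbers $a_{ij}$ are finite and $a_{ij}+a_{ji}\ge0$.

Every point of $W$ lies in the closure of some $O_{S_i}$, and then $u_i-u_j\ge a_{ij}$ for all $j\neq i$. Fix the coordinates of $u$ on two or three states and take all others very low. The resulting point lies in $W$, and its index $i$ must be one of the chosen states. As the fixed coordinates are arbitrary, we obtain

$$a_{ij}+a_{ji}\le0,\qquad a_{ij}+a_{jk}+a_{ki}\le0.$$

Hence $a_{ij}=-a_{ji}$. Reversing the cycle shows that the second inequality is also an equality. So $a_{ij}=\pi_i-\pi_j$ for some $\pi\in\mathbb R^n$.

Let $p_i\propto e^{\epsilon\pi_i}$, and call $i$ *extremal* at $q$ if it maximizes $\epsilon q_i/p_i$. We have shown that $i$ is extremal at every point of type $S_i$. Conversely, if $i$ is extremal at $q\in W$, then $q$ is a limit of regular points at which only $i$ is extremal. So $S_i$ is present at $q$. Therefore

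$$v(q)=\varphi_{S_i}(q(S_i))\quad\text{whenever }i\text{ is extremal at }q.$$

This also holds on $K$, where both sides vanish.

Let $\gamma=0^-$ if $\epsilon=1$ and $\gamma=0^+$ otherwise, and let $D=D_\gamma(\cdot|p)$. The last display reads $v(q)=g_i(D(q))$ with $g_i$ nondecreasing.

Suppose $i$ and $j$ are both extremal at $q$. Every value that $D$ takes near $q$ is also taken at a point where both are extremal. If $q\neq p$, use the ray from $p$ through $q$. If $q=p$, use any ray on which both are extremal. So $g_i=g_j$ on these values, and (iii) follows.

**(iii) ⇒ (iv).** Write $F=F_{\gamma,p}$ and $D=D_\gamma(\cdot|p)$. By (iii),

$$v\text{ is nondecreasing along every path in }\Delta^\circ\text{ along which }D\text{ is nondecreasing}. \tag{B.10}$$

Let $w$ be the indirect utility of $F$. It is quasiconvex on $\Delta$, because a gain affordable at a mixture of two price vectors is affordable at one of them.

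On $\Delta^\circ$, $w$ is a strictly increasing function of $D$. For $\gamma\ne0^\pm$, this is Theorem 1(ii) of Černý et al. (2012), which gives a strictly increasing correspondence between the optimal values of $F$ and of the variational preference with penalty $D$. In the market $q^\perp$ the latter value is $D(q)$. For $\gamma=0^-$ and $\gamma=0^+$, direct calculation gives $w=1-\min_ip_i/q_i$ and $w=\max_ip_i/q_i-1$, respectively.

Let $X$ and $\hat Y$ maximize $F$ and $U$ on $G$. Since $0$ is interior to the domain of $F$, some supergradient of $F$ at $X$ is orthogonal to $G$ (Rockafellar, 1970, Theorem 27.4). It is nonnegative by monotonicity, and nonzero because $F(X)<\sup F$. Normalize it to $\hat q\in\Delta$. Then $w(\hat q)=F(X)$. We claim that

$$v(q)\ge U(\hat Y)\quad\text{for all }q\in\Delta^\circ\text{ with }q\cdot X\le0. \tag{B.11}$$

The gain $X$ is affordable along the segment from $\hat q$ to $q$, so $w$ attains its minimum over this segment at $\hat q$. By quasiconvexity, $w$ is nondecreasing along the segment. By (B.10), $v$ is nondecreasing on $(\hat q,q]$.

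Fix $\eta>0$ with $U(-\eta\mathbf 1)$ finite. For $0<\varepsilon<1$, the gain $(1-\varepsilon)\hat Y-\varepsilon\eta\mathbf 1$ is affordable near $\hat q$. Hence

$$v(q)\ge(1-\varepsilon)U(\hat Y)+\varepsilon U(-\eta\mathbf 1),$$

and (B.11) follows.

Now let $\hat\lambda$ maximize $U(\lambda X)$ over $\lambda\ge0$. The optimality condition provides $z\ge0$ with $z\cdot X\le0$ and

$$U(Z)\le U(\hat\lambda X)+z\cdot Z\qquad\text{for all }Z.$$

Absence of arbitrage provides $q^\circ\in\Delta^\circ\cap G^\perp$. The vector $z_\varepsilon=(1-\varepsilon)z+\varepsilon\mu(q^\circ)q^\circ$ is strictly positive and satisfies $z_\varepsilon\cdot X\le0$. Averaging the last display with (B.1), and using (B.11), we get

$$U(\hat Y)\le v(z_\varepsilon)\le(1-\varepsilon)U(\hat\lambda X)+\varepsilon v(q^\circ).$$

Letting $\varepsilon\to0$ shows that $\hat\lambda X$ is $U$-optimal.

**(iv) ⇒ (i).** Take $U_A=F_{\gamma,p(\cdot|A)}$. Put $\tau(x)=1+x/\gamma$ for real $\gamma$, $\tau=1$ for $\gamma=\infty$, and $\tau(x)=1\pm x$ for $\gamma=0^\pm$. When $\tau(x)>0$, the function $z\mapsto f_\gamma(x+\tau(x)z)$ is a positive affine transformation of $f_\gamma$.

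Take an $F_{\gamma,p}$-optimal plan, and stop trading as soon as the accumulated gain $x$ satisfies $\tau(x)\le0$. The plan remains optimal. For $\gamma<0$ or $\gamma=0^-$, the bliss point has been reached. For $\gamma>0$ or $\gamma=0^+$, finite utility required a nonnegative continuation gain, which was therefore zero by absence of arbitrage.

At a node with $\tau(x)>0$, the continuation gain maximizes conditional expected utility. So it is $\tau(x)$ times a maximizer of $U_A$. At all other nodes it is zero. By (iv), a nonnegative multiple of this plan is $U$-optimal.

**Uniqueness.** We proved (iii) ⇒ (iv) with the same pair, so it suffices to consider (iv). For almost every $q\in W$, every $F_{\gamma,p}$-optimal gain is a positive multiple of $-\nabla v(q)$.

Up to a constant and a positive factor, this gain is $\gamma(q_i/p_i)^{-1/\gamma}$ for real $\gamma$, and $-\ln(q_i/p_i)$ for $\gamma=\infty$. For $\gamma=0^-$ it loses only in the state with the largest $q_i/p_i$. For $\gamma=0^+$ it wins only in the state with the smallest. In these last two cases it takes only two values.

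Any three states can be given arbitrary price ratios within $W$, by making all other states very cheap or very expensive. The formulas above then determine $\gamma$ and all ratios $p_i/p_j$. □

### Remaining proofs and examples

**Proof of Corollary 3.** If $U$ is variational and $Y$ is optimal at $q$, then $-Y$ is a subgradient of $v$ on $\Delta^\circ$ at $q$. For $v=\theta D_\gamma(\cdot|p)$ this gives

$$Y_i-Y_j=\theta\big(d'_\gamma(q_j/p_j)-d'_\gamma(q_i/p_i)\big).$$

The right-hand side depends only on $(q_i,q_j)$. It depends only on their ratio exactly when $\gamma=\infty$. Consistency follows from Theorem 1.

Conversely, take $(\gamma,p)$ from Theorem 1. Suppose $\gamma=0^\pm$. Choose distinct states $i,j,k,m$ and a point of $W$ at which exactly $i$ and $k$ are extremal. Nearby there are two points of differentiability of $v$ that differ by a multiple of $e_k-e_m$, with only $i$ extremal at the first and only $k$ at the second. Then $Y_i\ne Y_j$ at the first and $Y_i=Y_j$ at the second, although $(q_i,q_j)$ is the same. So $\gamma\ne0^\pm$.

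By Theorem 1(iii), $dv=\lambda\,dD_\gamma$ almost everywhere. For every pair $i,j$, the existence of $\xi_{ij}$ makes $\lambda$ almost everywhere a function of $(q_i,q_j)$. Since $n\ge4$, $\lambda$ is almost everywhere invariant in every direction $e_k-e_m$. So it equals a constant $\theta$. Both $v$ and $D_\gamma$ have minimum zero, so $v=\theta D_\gamma$. Compactness of $K$ gives $\theta>0$. □

**Proof of Corollary 4.** The functional $U_\sigma$ is concave, nondecreasing and translation invariant, with $U_\sigma(0)=0$. Its penalty is

$$v(q)=\tfrac12\sigma^\circ(q-p)^2,\qquad\sigma^\circ(u)=\max\{-u\cdot Z:\sigma(Z)\le1\}\quad\Big(\textstyle\sum_iu_i=0\Big).$$

Assumption 1(a) follows by taking $Z=\varepsilon1_{\{i\}}$ in the definition of $U_\sigma$. Condition (b) follows from finiteness of $v$, and (c) from translation invariance.

The function $\sigma^\circ$ determines $\sigma$ by polarity. For the three listed deviations, $\sigma^\circ(q-p)$ equals $\sqrt{2D_{-1}}$, $D_{0^-}$ and $D_{0^+}$, respectively. So they satisfy Theorem 1(iii).

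Conversely, assume (iii). By (B.10), the probability in (iii) minimizes $v$, so it is $p$. Both $v$ and $D_\gamma$ increase strictly along rays from $p$. Hence $\sigma^\circ(u)=\sigma^\circ(u')$ implies

$$D_\gamma(p+tu|p)=D_\gamma(p+tu'|p)\quad\text{for small }t>0.$$

If $\gamma=0^\pm$, positive homogeneity shows that $\sigma^\circ(q-p)$ is proportional to $D_\gamma(q|p)$. Otherwise, divide by $t^2$ and let $t\to0$. Since $d''_\gamma(1)=1$, we find that $\sigma^\circ(u)^2$ is proportional to $\sum_iu_i^2/p_i$. □

**Proof of Corollary 5.** Law invariance implies $\Phi(E(Y|\mathcal G))\ge\Phi(Y)$ for every sub-$\sigma$-algebra $\mathcal G$ (Jouini et al., 2006; Föllmer and Schied, 2011, Corollary 4.65). So on each finite partition, $c$ is the indirect utility of the restriction of $\Phi$. Sufficiency follows from Theorem 1(iii). The formula for $\Phi$ follows from (4.1) for simple $Y$, and then for all $Y$ by uniform approximation.

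For necessity, Theorem 1 assigns a pair $(\gamma,p)$ to each partition with at least four cells. A market on a partition is also a market on any refinement. By uniqueness in (iv), $\gamma$ is common to all partitions, and the vectors $p$ define one finitely additive probability.

On a partition into equally likely cells, law invariance and uniqueness make $p$ uniform. Thus $p=P$ on events of rational probability, and on all events by monotonicity.

It remains to show that $D_\gamma(Z)\le D_\gamma(Z')$ implies $c(Z)\le c(Z')$ for $Z,Z'\in\mathcal Z$. This is clear if $Z=1$. Otherwise both densities are nonconstant, and by law invariance we may take them independent. Put $Z_a=1+a(Z-1)$ and $Z'_b=1+b(Z'-1)$ for $a,b\in[0,1]$.

There is a continuous, strictly increasing function $R$ of $D_\gamma$ that is additive over products of independent densities. For real $\gamma\ne1$ it is

$$R(Z)=\frac{\ln E(Z^\alpha)}{\alpha(\alpha-1)},\qquad\alpha=1-1/\gamma.$$

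For $\gamma=1$ and $\gamma=\infty$ it is $D_\gamma$ itself. For $0^-$ and $0^+$ it is $\ln\max Z$ and $-\ln\min Z$.

Both $R(Z_a)$ and $R(Z'_b)$ increase continuously and strictly from zero. So we can choose continuous $a(t),b(t)$ with

$$R(Z_{a(t)})=(1-t)R(Z),\qquad R(Z'_{b(t)})=tR(Z').$$

The path $Z_{a(t)}Z'_{b(t)}$ runs from $Z$ to $Z'$ within one finite partition, and $D_\gamma$ is nondecreasing along it. Now apply (B.10). □

**Example 7.** Let $n=3$, let $p$ be uniform, and define $U$ by (4.1) with $v=D_{-1}+D_\infty$. Then

$$U(Y)=\max_\eta\Big\{\eta+\sum_ip_if(Y_i-\eta)\Big\}$$

for a smooth, strictly increasing, strictly concave $f$ (Ben-Tal and Teboulle, 2007; Černý et al., 2012, Theorem 7). At a node with two states, an optimal plan therefore takes a position with the sign of the conditional expected excess return. So does an exponential investor. Hence $U$ is consistent up to leverage, with $U_\Omega=U$ and exponential later selves on proper subsets.

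Now take $q\propto(1,r,r^2)$ with $r>1$. The optimal gain satisfies

$$\frac{Y_2-Y_3}{Y_1-Y_2}=\frac{tr(r-1)+\ln r}{t(r-1)+\ln r},\qquad t=\frac3{1+r+r^2}.$$

This ratio exceeds $1$ and tends to $1$ as $r\to\infty$. Under (iii) the probability would be the minimizer $p$ of $v$. The ratio would then be a fixed power of $r$, or the gain would take only two values. So (iii) fails. □

**Example 8.** Let $n=4$, let $p$ be uniform, and write $D=D_{-1}(\cdot|p)$. Put

$$v=D+(D-1)^+1_{\{q_1>1/2\}}.$$

Since $D\le1/2$ when $q_1=1/2$, the function $v$ is locally convex, hence convex. The preference (4.1) satisfies Assumption 1 and Theorem 1(iii). But $D$ tends to $3/2$ at every vertex, so $v$ is not a single function of $D$ on all of $\Delta^\circ$. □
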